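\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\san}[1]{\mathsf{#1}}
\newcommand{\Gs}{G_{\san{s}}}
\newcommand{\Gt}{\breve{G}_{\san{s}}}

\begin{document}

\title{Neyman-Pearson-Like Test beyond the Stein Exponent in Zero-Rate Multiterminal Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe's Neyman-Pearson-like test for zero-rate multiterminal hypothesis testing is indexed by a curve of distributions that ends at the Stein exponent. We ask whether the curve can be continued, and whether the continued test attains the strong converse exponent $G(r)$, the optimal decay rate of the probability of accepting a true null hypothesis when the type II exponent is $r$. All hypotheses have full support on finite alphabets. When the two hypotheses have different marginals, we show that the continued test is optimal among all zero-rate schemes on an interval to the right of the Stein exponent. The interval extends at least until the slope of $G$ reaches an explicit function of the two Birkhoff contraction coefficients, and this function cannot be improved. For binary alphabets, we determine $G(r)$ for every $r$ whenever the log odds ratio of the alternative is not strictly between zero and that of the null hypothesis; time-sharing of type based schemes is then optimal. For every other pair of odds ratios, with uniform marginals, a code outperforms those schemes on a range of $r$. Finally, the Shannon capacity of any graph is recovered as a limit from strong converse exponents.
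\end{abstract}

\section{Introduction}

The large deviation theory of the classic test between $P$ and $Q$ is organized around one curve, the e-geodesic $P_s\propto P^sQ^{1-s}$. The segment $0<s<1$ gives the trade-off between the two error exponents \cite{Blahut}. The extension $s>1$ describes what happens when the type II exponent exceeds $D(P\|Q)$: the probability of accepting a true null hypothesis vanishes exponentially, and its optimal exponent, the strong converse exponent, is read off from $P_s$ \cite{HKsc,NK}. The Neyman-Pearson test is optimal along both parts of the curve.

In the zero-rate multiterminal problem, $X^n$ and $Y^n$ are observed at different places, and only subexponentially many messages can be sent to the tester. For hypotheses with full support, Han \cite{Han} and Shalaby-Papamarcou \cite{SP} showed that the Stein exponent is
\begin{align}
E(P\|Q)=\min\{D(\pi\|Q):\pi_X=P_X,\ \pi_Y=P_Y\},
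\end{align}
and that the strong converse holds. The trade-off below this exponent was found by Han-Kobayashi \cite{HK} (see also \cite{HA}). Building on the geometry of Amari-Han \cite{AH}, Watanabe \cite{Wat} identified the object that replaces the geodesic segment. It is a curve of pairs $(P^\lambda,Q^\lambda)$ with common marginals, and each pair supplies a proxy $\Lambda_\lambda$ of the log-likelihood ratio. Thresholding this proxy attains the optimal trade-off. In all of these results nothing is lost by using a symmetric scheme, that is, by sending the two marginal types.

Watanabe's curve is defined only up to $\lambda=E(P\|Q)$. This paper asks what lies beyond that end point. Does the curve continue, and does the continued test attain the strong converse exponent $G(r)$? The known converse proofs do not decide this. They rely on the fact that an acceptance region with probability $e^{-o(n)}$ can be blown up at negligible cost, whereas the regions of interest here are exponentially unlikely under both hypotheses. The answer has three parts.

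First, the curve continues analytically. If the hypotheses have different marginals, the continued test is optimal among all zero-rate schemes as long as the slope of $G$ is below
\begin{align}\label{eq:rhostar}
\rho_*=\frac{1-\tau_Q}{1+\tau_P},
\end{align}
where $\tau_P,\tau_Q\in[0,1)$ are the Birkhoff contraction coefficients of the hypotheses (Theorem \ref{thm:main}). This covers an interval of positive length to the right of $E(P\|Q)$. No larger function of $(\tau_P,\tau_Q)$ can replace $\rho_*$ (Proposition \ref{prop:sharp}).

Second, let the alphabets be binary, and let $\theta_P,\theta_Q$ be the log odds ratios. Time-sharing of symmetric schemes is optimal for all $r$ and all choices of marginals if and only if $\theta_Q$ is not strictly between $0$ and $\theta_P$ (Theorem \ref{thm:binary}). For the numerical example of \cite{Wat}, the continued test is optimal along the entire nonlinear part of $G$.

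Third, a general formula for $G$ would yield a formula for the Shannon capacity of graphs (Theorem \ref{thm:shannon}). In particular, types of blocks of any fixed length fail to be optimal for some hypotheses on six-letter alphabets.

To our knowledge, the strong converse exponent of this problem has not been determined before, even near the Stein exponent. We now describe the closest work. Sreekumar et al.\ \cite{SHCB} used reverse hypercontractivity to prove non-asymptotic zero-rate converses. Rippchen et al.\ \cite{RSB} studied strong converse exponents under restricted quantum measurements through regularized R\'enyi divergences, and our multi-letter Proposition \ref{prop:multi} is a routine statement of that kind. Our problem amounts to comparing the probabilities of one rectangle $A\times B$ under two joint distributions. The case in which one of them is a product distribution is the subject of strong small-set expansion, developed by Ordentlich-Polyanskiy-Shayevitz \cite{OPS}, Kirshner-Samorodnitsky \cite{KS}, Yu-Anantharam-Chen \cite{YAC} and Yu \cite{Yu}. Likewise, at positive rates, Wu-Watanabe \cite{WW} obtained the Stein exponent when either hypothesis is a product distribution. Here both hypotheses may be correlated. The main new tool, Lemma \ref{lem:compare}, compares two binary sources with different correlations, and the resulting bound loses nothing in the exponent.

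Section \ref{sec:form} formulates the problem, and Section \ref{sec:geo} collects the geometric tools. Section \ref{sec:test} continues the test and proves its optimality. Section \ref{sec:bin} treats binary alphabets, Section \ref{sec:shannon} treats the Shannon capacity, and Section \ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

The alphabets ${\cal X},{\cal Y}$ are finite and have at least two letters. The distributions $P,Q,W$ on ${\cal X}\times{\cal Y}$ are always positive. Logarithms are natural, $|t|^+=\max\{t,0\}$, and $W(h)=\sum_{x,y}W(x,y)h(x,y)$ for a function $h$.

Let ${\cal N}_n$ be the set of pairs $\eta=(\mu,\nu)$ of distributions on ${\cal X}^n$ and ${\cal Y}^n$, and let ${\cal N}={\cal N}_1$. We write $H(\eta)=H(\mu)+H(\nu)$, and $\Pi(\eta)$ for the set of couplings of $\mu$ and $\nu$. The average of the $n$ single-letter marginal pairs of $\eta$ is $\bar\eta\in{\cal N}$. The pair of marginals of $W$ is $\eta(W)$. The projected relative entropy is
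\begin{align}
E(\eta\|W^n)=\min_{\pi\in\Pi(\eta)}D(\pi\|W^n),
\end{align}
so that $E(P\|Q)=E(\eta(P)\|Q)$. It is continuous and strictly convex in $\eta$. For $\rho\le1$, let
\begin{align}\label{eq:psi}
\psi_n(\rho)=\min_{\eta\in{\cal N}_n}\big[E(\eta\|P^n)-\rho E(\eta\|Q^n)\big],\qquad \psi=\psi_1 .
\end{align}

\subsection{Strong Converse Exponent}

A scheme $T_n$ consists of an encoder on ${\cal X}^n$, an encoder on ${\cal Y}^n$, and a decoder that accepts the null hypothesis $P$ with a probability depending on the two messages. Let $M$ be the number of message pairs. The error probabilities under $P^n$ and $Q^n$ are $\alpha[T_n]$ and $\beta[T_n]$. A sequence of schemes is zero-rate if $\log M=o(n)$, and symmetric if each message depends only on the type of the observation. For $r\ge0$, define
\begin{align}
G(r)=\inf\Big\{\limsup_{n\to\infty}-\frac1n\log(1-\alpha[T_n]) :\ \{T_n\}\mbox{ is zero-rate},\ \liminf_{n\to\infty}-\frac1n\log\beta[T_n]\ge r\Big\}.
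\end{align}
Let $\Gs(r)$ be the same infimum over symmetric schemes, and let $\Gt$ be the lower convex envelope of $\Gs$. Time-sharing means running two schemes on two segments of the data and accepting if both accept. It shows that $G$ is convex, so $G\le\Gt\le\Gs$.

\subsection{Multi-Letter Characterization}

\begin{proposition}\label{prop:multi}
Let $0\le\rho\le1$. Every rectangle $R=A\times B$ and every scheme satisfy
\begin{align}
P^n(R)&\le e^{-\psi_n(\rho)}Q^n(R)^\rho,\label{eq:rect}\\
1-\alpha[T_n]&\le M^{1-\rho}\beta[T_n]^\rho e^{-\psi_n(\rho)}.\label{eq:finite}
\end{align}
Furthermore,
\begin{align}
\Gs(r)=\min_{\eta\in{\cal N}}\big[E(\eta\|P)+|r-E(\eta\|Q)|^+\big],\label{eq:Gs}
\end{align}
and, with $\psi_\infty(\rho)=\inf_n\psi_n(\rho)/n$,
\begin{align}
\inf_{r\ge0}[\Gs(r)-\rho r]=\psi(\rho),\qquad \inf_{r\ge0}[G(r)-\rho r]=\psi_\infty(\rho).\label{eq:conj}
\end{align}
Consequently,
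\begin{align}
\Gt(r)=\max_{0\le\rho\le1}[\rho r+\psi(\rho)],\qquad G(r)=\max_{0\le\rho\le1}[\rho r+\psi_\infty(\rho)].\label{eq:dual}
\end{align}
\end{proposition}

\begin{IEEEproof}
For nonempty $R$, let $\eta$ be the pair of marginals of $P^n(\cdot|R)$. Then $E(\eta\|P^n)\le-\log P^n(R)$. Every coupling of $\eta$ is supported on $R$, so $E(\eta\|Q^n)\ge-\log Q^n(R)$. This proves \eqref{eq:rect}. A scheme partitions the observations into at most $M$ rectangles, with acceptance probabilities $\chi_R\le\chi_R^\rho$. Hence $1-\alpha\le e^{-\psi_n(\rho)}\sum_R(\chi_RQ^n(R))^\rho$, and H\"older's inequality gives \eqref{eq:finite}.

For a pair $\eta$ of types, let $R_\eta$ be the product of their type classes. By integrality of the transportation polytope, any coupling of $\eta$ can be rounded to a joint type with the same marginals, changing each entry by at most $1/n$. The method of types \cite{CK} therefore gives $W^n(R_\eta)=\exp\{-nE(\eta\|W)+o(n)\}$ uniformly in $\eta$. A symmetric scheme accepts on $R_\eta$ with probability at most $\min\{1,\beta/Q^n(R_\eta)\}$. Summing over the polynomially many $\eta$ proves ``$\ge$'' in \eqref{eq:Gs}. For the reverse inequality, take types $\eta_n\to\eta$ and accept only on $R_{\eta_n}$, with probability $\exp\{-n|r-E(\eta\|Q)|^+\}$.

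The first identity in \eqref{eq:conj} follows from \eqref{eq:Gs}, because the best $r$ for a given $\eta$ is $E(\eta\|Q)$. Applied to $(P^m,Q^m)$, it shows that the exponent $\Gs^{(m)}$ of schemes based on types of blocks of length $m$ satisfies
\begin{align}\label{eq:block}
\inf_{r\ge0}[\Gs^{(m)}(r)-\rho r]=\psi_m(\rho)/m .
\end{align}
Those schemes are zero-rate, which gives ``$\le$'' in the second identity; ``$\ge$'' follows from \eqref{eq:finite}. Finally, $G$ and $\Gt$ are convex and lie between $0$ and $r$. Their supporting lines thus have slopes in $[0,1]$, and \eqref{eq:dual} follows.
\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:finite} uses only the partition into rectangles. All converses below therefore hold for interactive protocols with $M$ transcripts. By Jensen's inequality, they also hold with shared randomness.
\end{remark}

\section{Preliminaries of Information Geometry}\label{sec:geo}

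\subsection{Properties of Projection}

We use the following standard facts \cite{Csiszar,AH}. The first one also applies to the alphabets ${\cal X}^n,{\cal Y}^n$.

(P1) The minimizer $W^\eta$ in $E(\eta\|W)$ is unique. It has the form $f(x)g(y)W(x,y)$ with $f,g\ge0$, and its support is the product of the supports of $\mu$ and $\nu$. Conversely, a distribution of this form is the minimizer for its own marginals. In particular, $E$ is additive over products, and $\psi_n\le n\psi$.

(P2) Identify $\eta\in{\cal N}$ with the mean of the indicator vector $({\bf 1}[X=i],{\bf 1}[Y=j])$, omitting one letter of each alphabet. In the interior of ${\cal N}$, the function $E(\cdot\|W)$ is the Legendre transform of the potential function of the exponential family $\{W^\eta\}$. It is therefore analytic, and its derivative in a direction $(\dot\mu,\dot\nu)$ is $\sum\dot\mu\log f+\sum\dot\nu\log g$. Its Hessian is $\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of the indicator vector under $W^\eta$. The Hessian of $-H$ is $\Sigma_0^{-1}$, where $\Sigma_0$ is the corresponding matrix under $\mu\times\nu$.

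\subsection{Curvature and Tensorization}

The Birkhoff contraction coefficient \cite{Birkhoff} of $W$ is
\begin{align}
\tau_W=\tanh\frac{\Delta_W}4,\qquad \Delta_W=\max_{x,x',y,y'}\log\frac{W(x,y)W(x',y')}{W(x,y')W(x',y)} .
\end{align}
It depends only on the correlation coordinates $\theta^{\san{xy}}$ of \cite{AH,Wat}, so it is shared by all positive $W^\eta$.

\begin{lemma}\label{lem:curv}
In the interior of ${\cal N}$,
\begin{align}\label{eq:hess}
\frac{\Sigma_0^{-1}}{1+\tau_W}\preceq\nabla^2E(\eta\|W)\preceq\frac{\Sigma_0^{-1}}{1-\tau_W}.
\end{align}
Thus $E(\cdot\|W)+H/(1+\tau_W)$ is convex on ${\cal N}$, and $E(\cdot\|W)+H/(1-\tau_W)$ is concave on ${\cal N}$.
\end{lemma}

\begin{IEEEproof}
We recall the Birkhoff-Hopf argument. For $\emptyset\neq B\subsetneq{\cal Y}$, the odds of $B$ under $W^\eta(\cdot|x)$ and $W^\eta(\cdot|x')$ differ by a factor of at most $e^{\Delta_W}$. The two probabilities then differ by at most $\tanh(\Delta_W/4)$. Hence conditional expectation given $X$ contracts the oscillation of a function by the factor $\tau_W$, and so does conditional expectation given $Y$. Every nonconstant eigenfunction of their composition has eigenvalue at most $\tau_W^2$. The maximal correlation of $W^\eta$ is therefore at most $\tau_W$, which implies $(1-\tau_W)\Sigma_0\preceq\Sigma\preceq(1+\tau_W)\Sigma_0$. Inverting gives \eqref{eq:hess}, and the last assertion extends to the boundary by continuity.
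\end{IEEEproof}

The next lemma is a forward and reverse hypercontractive estimate in entropic form. Its proof uses the usual chain rule and sequential coupling arguments (cf.\ \cite{Marton,Yu}).

\begin{lemma}\label{lem:tensor}
For $\eta\in{\cal N}_n$, let $\delta=nH(\bar\eta)-H(\eta)\ge0$. Then
\begin{align}
\frac{\delta}{1+\tau_W}\le E(\eta\|W^n)-nE(\bar\eta\|W)\le\frac{\delta}{1-\tau_W}.
\end{align}
\end{lemma}

\begin{IEEEproof}
For $(X^n,Y^n)\sim\pi\in\Pi(\eta)$, let $\xi_i\in{\cal N}$ be the pair of marginals of the conditional law of $(X_i,Y_i)$ given $(X^{i-1},Y^{i-1})$. Then $\frac1n\sum_i\san{E}[\xi_i]=\bar\eta$. The chain rules, together with the fact that conditioning reduces entropy, give
\begin{align}\label{eq:chain}
D(\pi\|W^n)\ge\sum_i\san{E}[E(\xi_i\|W)],\qquad H(\eta)\ge\sum_i\san{E}[H(\xi_i)].
\end{align}
Add $1/(1+\tau_W)$ times the second inequality to the first, and apply Jensen's inequality with the convex function of Lemma \ref{lem:curv}. This proves the lower bound.

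For the upper bound, generate $\pi$ sequentially: put $\xi_i=(\mu(\cdot|X^{i-1}),\nu(\cdot|Y^{i-1}))$ and draw $(X_i,Y_i)$ from $W^{\xi_i}$. Then $\pi\in\Pi(\eta)$, and both relations in \eqref{eq:chain} are equalities. Apply Jensen's inequality with the concave function of Lemma \ref{lem:curv}.
\end{IEEEproof}

\section{Continuation of the Neyman-Pearson-Like Testing Scheme}\label{sec:test}

For an interior point $\eta\in{\cal N}$, define as in \cite{Wat}
\begin{align}
\Lambda_\eta=\log\frac{Q^\eta}{Q}-\log\frac{P^\eta}{P},\qquad \lambda_\eta=E(\eta\|Q)-E(\eta\|P).
\end{align}
Let $T_n^\eta$ accept if and only if $\frac1n\sum_i\Lambda_\eta(X_i,Y_i)>\lambda_\eta$. By (P1), $\Lambda_\eta$ is the sum of a function of $x$ and a function of $y$. Hence $T_n^\eta$ is a deterministic symmetric scheme.

\begin{lemma}\label{lem:test}
Let $\rho<1$, and let $\eta$ attain $\psi(\rho)$. Then $\eta$ is an interior point, and
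\begin{align}\label{eq:align}
\log\frac{P^\eta(x,y)}{P(x,y)}=\rho\log\frac{Q^\eta(x,y)}{Q(x,y)}+\psi(\rho)\qquad\mbox{for all }x,y.
\end{align}
If moreover $\rho>0$ and $E(\eta\|Q)>0$, then
\begin{align}
\beta[T_n^\eta]\le e^{-nE(\eta\|Q)},\qquad 1-\alpha[T_n^\eta]\ge e^{-nE(\eta\|P)-O(\sqrt n)}.
\end{align}
\end{lemma}

\begin{IEEEproof}
In (P1) we have $\mu(x)/f(x)=\sum_yW(x,y)g(y)$. The oscillation of $\log(f/\mu)$ is thus at most $-\log\min W$, and the same holds for $\log(g/\nu)$. By (P2), $E(\cdot\|W)+H$ is Lipschitz on ${\cal N}$. The objective in \eqref{eq:psi} is therefore a Lipschitz function minus $(1-\rho)H$. Since $H$ has infinite inward slope at the boundary, minimizers are interior.

By (P2), stationarity means that $\log(P^\eta/P)-\rho\log(Q^\eta/Q)$ is constant. Both logarithms are sums of a function of $x$ and a function of $y$. Averaging them over any coupling of $\eta$ identifies the constant as $\psi(\rho)$.

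Let $\ell=\log(Q^\eta/Q)-E(\eta\|Q)$ and $S_n=\sum_i\ell(X_i,Y_i)$. By \eqref{eq:align}, $\log(P^\eta/P)=\rho\ell+E(\eta\|P)$ and $\Lambda_\eta-\lambda_\eta=(1-\rho)\ell$. So the test accepts exactly when $S_n>0$, and a change of measure gives
\begin{align}
\beta=e^{-nE(\eta\|Q)}\san{E}_{Q^\eta}\big[e^{-S_n};S_n>0\big],\qquad
1-\alpha=e^{-nE(\eta\|P)}\san{E}_{P^\eta}\big[e^{-\rho S_n};S_n>0\big].
\end{align}
Under $P^\eta$, the function $\ell$ has mean zero, and it is nonconstant because $Q^\eta\ne Q$. By the central limit theorem, the probability of $0<S_n\le\sqrt n$ has a positive limit. Both bounds follow.
\end{IEEEproof}

For $\rho<0$, the minimizers of \eqref{eq:psi} trace the Han-Kobayashi trade-off. In that case \eqref{eq:align} is the alignment equation of \cite{Wat}, and $T_n^\eta$ is the test proposed there. Its end point $\lambda=E(P\|Q)$ corresponds to $\rho=0$. We now pass to positive $\rho$.

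\begin{theorem}\label{thm:main}
Let $\rho_*$ be given by \eqref{eq:rhostar}.
\begin{enumerate}
\item For $0\le\rho\le\rho_*$ and every $n$, we have $\psi_n(\rho)=n\psi(\rho)$. Hence every scheme satisfies
\begin{align}
1-\alpha[T_n]\le M^{1-\rho}\beta[T_n]^\rho e^{-n\psi(\rho)}.
\end{align}
\item For $\rho<\rho_*$, the minimizer $\eta_\rho$ of $\psi(\rho)$ is unique and depends analytically on $\rho$.
\item Suppose that $\eta(P)\ne\eta(Q)$. Then $r_\rho=E(\eta_\rho\|Q)$ is strictly increasing on $\rho<\rho_*$, with $r_0=E(P\|Q)$. For $0<\rho<\rho_*$,
\begin{align}
G(r_\rho)=\Gs(r_\rho)=E(\eta_\rho\|P),\qquad G'(r_\rho)=\rho,
\end{align}
and $T_n^{\eta_\rho}$ attains this exponent.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $\eta\in{\cal N}_n$, apply the lower bound of Lemma \ref{lem:tensor} to $P$ and the upper bound to $Q$:
\begin{align}
E(\eta\|P^n)-\rho E(\eta\|Q^n)\ge n\big[E(\bar\eta\|P)-\rho E(\bar\eta\|Q)\big]+\delta\Big(\frac1{1+\tau_P}-\frac\rho{1-\tau_Q}\Big).
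\end{align}
The last term is nonnegative for $\rho\le\rho_*$. Together with $\psi_n\le n\psi$ and \eqref{eq:finite}, this proves 1).

By \eqref{eq:hess}, the Hessian $J_\rho$ of the objective is positive definite in the interior when $\rho<\rho_*$. Minimizers are interior, so the minimizer is unique. The analytic implicit function theorem then gives 2).

Write $s_\rho$ for the gradient of $E(\cdot\|Q)$ at $\eta_\rho$. The gradient of $E(\cdot\|P)$ there is $\rho s_\rho$. Differentiating this relation gives
\begin{align}\label{eq:rdot}
\frac{dr_\rho}{d\rho}=s_\rho^{\san{T}}J_\rho^{-1}s_\rho,\qquad \frac{d}{d\rho}E(\eta_\rho\|P)=\rho\frac{dr_\rho}{d\rho}.
\end{align}
If $s_\rho=0$, both gradients vanish, and $\eta(P)=\eta_\rho=\eta(Q)$. This is excluded, so $dr_\rho/d\rho>0$. Also $\eta_0=\eta(P)$. For $0<\rho<\rho_*$, part 1) and \eqref{eq:dual} give $G(r_\rho)\ge\rho r_\rho+\psi(\rho)=E(\eta_\rho\|P)$. Lemma \ref{lem:test} shows that $T_n^{\eta_\rho}$ attains this value, and the slope follows from \eqref{eq:rdot}.
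\end{IEEEproof}

\begin{remark}
Let $\jmath=\log(Q^{\eta(P)}/Q)$ be the projected relative entropy density of \cite{Wat}, and let $V$ be its variance under $P$. By (P2) and \eqref{eq:rdot}, $dr_\rho/d\rho=V$ at $\rho=0$. Thus, if $\eta(P)\ne\eta(Q)$,
\begin{align}
G\big(E(P\|Q)+t\big)=\frac{t^2}{2V}+O(t^3)\qquad(t\downarrow0).
\end{align}
In \cite{Wat}, $V$ gives the second-order term within the class of symmetric schemes. Here it has an operational meaning for the class of all zero-rate schemes.
\end{remark}

\section{Binary Alphabets}\label{sec:bin}

Let ${\cal X}={\cal Y}=\{0,1\}$. A positive distribution $W$ is specified by the three free coordinates
\begin{align}
\theta_W=\log\frac{W(1,1)W(0,0)}{W(1,0)W(0,1)},\qquad j_W=\log\frac{W(1,1)}{W(0,0)},\qquad k_W=\log\frac{W(1,0)}{W(0,1)},
\end{align}
and $\tau_W=\tanh(|\theta_W|/4)$. We parametrize ${\cal N}$ by $u=\mu(1)+\nu(1)-1$ and $v=\mu(1)-\nu(1)$, where $|u|+|v|\le1$. A coupling has entries $(a,b,c,d)=(\pi(1,1),\pi(1,0),\pi(0,1),\pi(0,0))$. With $z=b+c$, they satisfy
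\begin{align}\label{eq:table}
a=\frac{1-z+u}2,\qquad d=\frac{1-z-u}2,\qquad b-c=v,\qquad |v|\le z\le1-|u|.
\end{align}
For $\eta\in{\cal N}_n$, with $d_H$ the Hamming distance, let
\begin{align}\label{eq:Gamma}
\Gamma_\theta(\eta)=\frac1n\min_{\pi\in\Pi(\eta)}\Big[\frac\theta2\,\san{E}_\pi[d_H(X^n,Y^n)]-H(\pi)\Big].
\end{align}
In particular $\Gamma_0(\eta)=-H(\eta)/n$. If $\bar\eta=(u,v)$, then \eqref{eq:table} gives
\begin{align}\label{eq:linear}
\frac1nE(\eta\|W^n)=\Gamma_{\theta_W}(\eta)-\frac12\big[j_Wu+k_Wv+\log\big(W(1,1)W(0,0)\big)\big].
\end{align}
For $n=1$ we write $\Gamma_\theta(u,v)$ and $H(u,v)$. Both functions are even in $u$ and even in $v$, and $\Gamma_\theta$ is strictly convex.

\subsection{Comparison of Two Correlations}

Lemma \ref{lem:tensor} compares each hypothesis with the entropy of $\eta$, and this is too crude beyond $\rho_*$. Instead, we follow $\Gamma_\theta(\eta)$ as $\theta$ moves from $\theta_P$ to $\theta_Q$. The argument rests on the following concavity.

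\begin{lemma}\label{lem:concave}
For each $\theta\in\mathbb{R}$, there is a concave function $S_\theta$ on $[0,\infty)^3$ such that every distribution with $bc=e^{-\theta}ad$ satisfies $H(X|Y)+H(Y|X)=S_\theta(a,d,z)$.
\end{lemma}

\begin{IEEEproof}
Let
\begin{align}
\varphi(a,w)=(a+w)\log(a+w)-a\log a-w\log w=a\int_0^1\log\Big(1+\frac w{as}\Big)ds .
\end{align}
The two rows and two columns of the table are $(a,b),(a,c),(d,b),(d,c)$. Hence $H(X|Y)+H(Y|X)$ is the sum of $\varphi$ over these four pairs. Using $b+c=z$ and $bc=e^{-\theta}ad$, we obtain
\begin{align}
\varphi(a,b)+\varphi(a,c)=a\int_0^1\log\Big(1+\frac z{as}+\frac{e^{-\theta}d}{as^2}\Big)ds .
\end{align}
The right-hand side is the perspective of a concave function of $(d,z)$. It is thus concave in $(a,d,z)$, and it extends continuously by $0$ at $a=0$. Define $S_\theta$ by adding the same expression with $a$ and $d$ exchanged.
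\end{IEEEproof}

\begin{lemma}\label{lem:compare}
Let $\theta_0\le\theta_1$ and $\theta_1\ge0$. For every $\eta\in{\cal N}_n$ with $\bar\eta=(u,\bar v)$, there exist $v\in[|\bar v|,1-|u|]$ and $\zeta\ge0$ such that
\begin{align}
\Gamma_{\theta_0}(\eta)=\Gamma_{\theta_0}(u,v)+\zeta,\qquad \Gamma_{\theta_1}(\eta)\le\Gamma_{\theta_1}(u,v)+\zeta .
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $\eta$, and hence $u$. Let $z(\theta)=\frac1n\san{E}[d_H]$ under the minimizer in \eqref{eq:Gamma}. For $0\le v\le1-|u|$, let $z_\theta(v)$ be the same quantity for the single-letter pair $(u,v)$. Since the minimizers are unique, $z_\theta(v)$ is continuous in $v$, and the function
\begin{align}
\phi_v(\theta)=\Gamma_\theta(\eta)-\Gamma_\theta(u,v)
\end{align}
is differentiable, with $\phi_v'(\theta)=\frac12[z(\theta)-z_\theta(v)]$. By \eqref{eq:table},
\begin{align}\label{eq:zmax}
z(\theta)\le1-|u|=z_\theta(1-|u|).
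\end{align}

\emph{Step 1: a single-letter bound.} By (P1), the minimizer in \eqref{eq:Gamma} has the form $\pi=f(x^n)g(y^n)\prod_lw(x_l,y_l)$, where $w(x,y)=\exp\{-\frac\theta2{\bf 1}[x\ne y]\}$. Let $U_i=(X^{i-1},Y_{i+1}^n)$. The conditional law of $(X_i,Y_i)$ given $U_i$ is proportional to
\begin{align}
w(x_i,y_i)\Big[\sum_{x_{i+1}^n}f(x^n)\prod_{l>i}w(x_l,y_l)\Big]\Big[\sum_{y^{i-1}}g(y^n)\prod_{l<i}w(x_l,y_l)\Big].
\end{align}
The first bracket does not involve $y_i$, and the second does not involve $x_i$. So this conditional law satisfies $bc=e^{-\theta}ad$. Expanding $H(X^n|Y^n)$ forward and $H(Y^n|X^n)$ backward gives
\begin{align}
H(X^n|Y^n)+H(Y^n|X^n)\le\sum_i\big[H(X_i|Y_i,U_i)+H(Y_i|X_i,U_i)\big].
\end{align}
Define $K_\theta(z)=\theta z-S_\theta\big(\frac{1-z+u}2,\frac{1-z-u}2,z\big)$. Lemma \ref{lem:concave} and Jensen's inequality, averaging over $i$ and $U_i$, yield
\begin{align}\label{eq:K1}
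2\Gamma_\theta(\eta)-\Gamma_0(\eta)=\theta z(\theta)-\frac1n\big[H(X^n|Y^n)+H(Y^n|X^n)\big]\ge K_\theta(z(\theta)).
\end{align}
For a single letter there is equality:
\begin{align}\label{eq:K2}
2\Gamma_\theta(u,v)-\Gamma_0(u,v)=K_\theta(z_\theta(v)).
\end{align}

\emph{Step 2: a differential inequality.} With $\tau=\tanh(|\theta|/4)$, the left-hand side of \eqref{eq:K2} equals
\[
2\Big[\Gamma_\theta+\frac H{1+\tau}\Big]-\frac{1-\tau}{1+\tau}H .
\]
It is even in $v$, and strictly convex by Lemma \ref{lem:curv}. It is therefore strictly increasing for $v\ge0$.

Suppose that $z(\theta)>z_\theta(v)$. By \eqref{eq:zmax} and continuity, $z(\theta)=z_\theta(v')$ for some $v'>v$. Then $K_\theta(z(\theta))>K_\theta(z_\theta(v))$, and subtracting \eqref{eq:K2} from \eqref{eq:K1} gives $2\phi_v(\theta)>\phi_v(0)$. We have shown that
\begin{align}\label{eq:ode}
\phi_v(\theta)\le\tfrac12\phi_v(0)\quad\Longrightarrow\quad\phi_v'(\theta)\le0 .
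\end{align}

\emph{Step 3: integration.} If $\phi_v(\theta')<\frac12\phi_v(0)$ at some $\theta'$, then \eqref{eq:ode} keeps $\phi_v$ below that level, so $\phi_v$ is nonincreasing on $[\theta',\infty)$. It follows that
\begin{align}\label{eq:sign}
\phi_v(\theta_0)<0\quad\Longrightarrow\quad\phi_v(\theta_1)<0 .
\end{align}
Indeed, if $\phi_v(0)\ge0$, take $\theta'=\theta_0$ and use $\theta_1\ge\theta_0$. If $\phi_v(0)<0$, take $\theta'=0$ and use $\theta_1\ge0$.

The map $v\mapsto\phi_v(\theta_0)$ is continuous and strictly decreasing. It is nonnegative at $v=|\bar v|$, by the lower bound of Lemma \ref{lem:tensor} and \eqref{eq:linear}. There are two cases.

If it is still nonnegative at $v=1-|u|$, take this $v$ and $\zeta=\phi_v(\theta_0)$. By \eqref{eq:zmax}, $\phi_v'\le0$ everywhere, so $\phi_v(\theta_1)\le\zeta$.

Otherwise, take $\zeta=0$ and the $v\in[|\bar v|,1-|u|)$ with $\phi_v(\theta_0)=0$. Apply \eqref{eq:sign} to $v'>v$ and let $v'\downarrow v$. This gives $\phi_v(\theta_1)\le0$.
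\end{IEEEproof}

\begin{remark}
Differentiating with respect to the noise level is familiar from proofs of hypercontractivity; see \cite{OPS} for its use with rectangles. Conditioning on the past of one sequence and the future of the other is a standard device \cite{CK}, and it appears in the converse of \cite{WW}. Lemma \ref{lem:concave} is what makes the resulting inequality tight here.
\end{remark}

\subsection{The Exponent for All $r$}

Exchanging the two letters of ${\cal Y}$ changes the signs of both $\theta_P$ and $\theta_Q$. Up to this relabeling, $\theta_Q$ fails to lie strictly between $0$ and $\theta_P$ exactly when $\theta_Q\ge\max\{0,\theta_P\}$. The remaining case is $0<\theta_Q<\theta_P$.

\begin{theorem}\label{thm:binary}
Let the alphabets be binary.
\begin{enumerate}
\item If $\theta_Q\ge\max\{0,\theta_P\}$, then $\psi_n(\rho)=n\psi(\rho)$ for all $n$ and all $0\le\rho\le1$. Hence, for all $r\ge0$,
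\begin{align}
G(r)=\Gt(r)=\max_{0\le\rho\le1}\min_{\eta\in{\cal N}}\big[E(\eta\|P)+\rho\,(r-E(\eta\|Q))\big].
\end{align}
\item If in addition $k_P\ne\rho k_Q$ for all $0<\rho<1$, then the minimizer $\eta_\rho$ is unique for $0<\rho<1$, and $G(r)=\Gs(r)$ for all $r\ge0$.
\item Let $0<\theta_Q<\theta_P$, and let all marginals be uniform. Let $p<q<\frac12$ be the probabilities of $X\ne Y$ under $P$ and $Q$. Then
\begin{align}
G(r)=r-\log\frac{1-p}{1-q}<\Gt(r)\qquad\mbox{for}\qquad 2\log\frac1{1-q}\le r<\log\frac2{1-q},
\end{align}
and this interval is nonempty.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Apply Lemma \ref{lem:compare} with $(\theta_0,\theta_1)=(\theta_P,\theta_Q)$. Using \eqref{eq:linear}, compare $\eta$ with the better of the two single-letter pairs $(u,v)$ and $(u,-v)$. This gives
\begin{align}\label{eq:stab}
\frac1n\big[E(\eta\|P^n)-\rho E(\eta\|Q^n)\big]\ge\psi(\rho)+(1-\rho)\zeta+\frac12|k_P-\rho k_Q|\,(v-|\bar v|).
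\end{align}
The last two terms are nonnegative. Hence $\psi_n=n\psi$, and \eqref{eq:dual} applies.

2) Let $\eta',\eta''$ attain $\psi(\rho)$ for some $0<\rho<1$. Their product $\eta\in{\cal N}_2$ makes the left-hand side of \eqref{eq:stab} equal to $\psi(\rho)$. Thus $\zeta=0$ and $v=|\bar v|$. By Lemma \ref{lem:compare}, the average of $\Gamma_{\theta_P}(\eta')$ and $\Gamma_{\theta_P}(\eta'')$ equals the value of $\Gamma_{\theta_P}$ at their midpoint. Strict convexity forces $\eta'=\eta''$.

By uniqueness and compactness, $r_\rho=E(\eta_\rho\|Q)$ is continuous on $(0,1)$. It tends to $E(P\|Q)$ as $\rho\downarrow0$. Let $\eta_1$ be a limit point of $\eta_\rho$ as $\rho\uparrow1$; it attains $\psi(1)$. We now use \eqref{eq:Gs} in three ranges. For $r\le E(P\|Q)$, it gives $\Gs(r)=0$. For $r\ge E(\eta_1\|Q)$, it gives $\Gs(r)\le r+\psi(1)$. Every other $r$ equals some $r_\rho$, and then $\Gs(r)\le\rho r+\psi(\rho)$. In each range $\Gs(r)\le\Gt(r)$ by \eqref{eq:dual}.

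3) Let $D_\infty=\log\max(P/Q)=\log\frac{1-p}{1-q}$; the maximum is attained exactly on the diagonal. Every test has $1-\alpha\le e^{nD_\infty}\beta$, so $G(r)\ge r-D_\infty$.

For achievability we use the same code at both terminals, in the spirit of the K\"orner-Marton schemes of \cite{HaimKochman}. Let $A\subseteq\{0,1\}^n$ be a uniformly random set of size $\lceil(2(1-q))^n\rceil$. Each terminal sends one bit indicating membership in $A$, and the decoder accepts on $A\times A$. Separating the diagonal pairs gives
\begin{align}
P^n(A\times A)&\ge|A|\Big(\frac{1-p}2\Big)^n\ge\big((1-p)(1-q)\big)^n,\\
\san{E}[Q^n(A\times A)]&\le|A|\Big(\frac{1-q}2\Big)^n+\frac{|A|^2}{4^n}\le6(1-q)^{2n}.
\end{align}
Some $A$ meets the second bound, so $G(r)=r-D_\infty$ at $r=-2\log(1-q)$. Accepting with a smaller probability extends this identity to all larger $r$.

It remains to bound $\Gt$. For any $\eta\in{\cal N}$,
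\begin{align}\label{eq:Dinf}
E(\eta\|Q)\le D(P^\eta\|Q)\le E(\eta\|P)+D_\infty .
\end{align}
Equality requires $P^\eta$ to be supported on the diagonal. Its support is a product set, so it is then a point mass, and $E(\eta\|Q)=r_1:=\log\frac2{1-q}$. By \eqref{eq:Gs}, the nonnegative and nonincreasing function $\omega(r)=\Gs(r)-r+D_\infty$ is therefore positive on $[0,r_1)$. Given $r<r'<r_1$, the line through $(0,\omega(r'))$ and $(r',0)$ lies below $\omega$ and is positive at $r$. Hence $\Gt(r)>r-D_\infty$. The stated interval is nonempty because $2(1-q)>1$.
\end{IEEEproof}

\subsection{Examples}

The hypotheses studied numerically in \cite{Wat} are
\begin{align}
P=\begin{bmatrix}1/2&1/8\\1/8&1/4\end{bmatrix},\qquad Q=\begin{bmatrix}1/8&1/4\\1/2&1/8\end{bmatrix}.
\end{align}
After exchanging the letters of ${\cal Y}$, we have $\theta_P=-\log8$, $\theta_Q=\log8$, $k_P=-\log2$ and $k_Q=0$. Part 2) of Theorem \ref{thm:binary} applies. The ratio $P/Q$ has its maximum $4$ at a single point, where $Q=1/8$. By the argument in \eqref{eq:Dinf}, $\eta_\rho$ converges to that point mass as $\rho\uparrow1$. By Lemma \ref{lem:test}, the continued test is thus optimal among all zero-rate schemes for every $E(P\|Q)<r<\log8$. For $r\ge\log8$, we have $G(r)=r-\log4$.

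The next family shows that the constant in Theorem \ref{thm:main} is best possible.

\begin{proposition}\label{prop:sharp}
Let $\tau_P,\tau_Q\in[0,1)$ be given, and let $\rho_*<\rho<1$. There are binary hypotheses with these coefficients, and an open interval of $r$, on which $G'(r)=\rho$ and $G(r)<\Gs(r)$.
\end{proposition}

\begin{IEEEproof}
Choose $\theta_P\le0\le\theta_Q$ to match the coefficients. Put $j_P=j_Q=0$, $k_Q=k$ and $k_P=\rho k$. By \eqref{eq:linear}, the minimizers of $\psi(\rho)$ are those of $\Phi=\Gamma_{\theta_P}-\rho\Gamma_{\theta_Q}$. They form a compact set ${\cal K}$ that does not depend on $k$ and is symmetric under $v\mapsto-v$.

By (P2), the Hessian of $\Gamma_\theta$ in $(u,v)$ is the inverse covariance matrix of $(X+Y,X-Y)$. At $v=0$ it equals
\begin{align}
\frac2{1-u^2}\,\mathrm{diag}\Big(\frac1{1+\kappa},\frac1{1-\kappa}\Big),
\end{align}
where the correlation coefficient $\kappa$ has the sign of $\theta$ and equals $\tanh(\theta/4)$ at $u=0$. Hence $\Phi(\cdot,0)$ is convex and even, and its minimum is at $u=0$. On the other hand,
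\begin{align}
\partial_v^2\Phi(0,0)=2\Big(\frac1{1+\tau_P}-\frac\rho{1-\tau_Q}\Big)<0 .
\end{align}
So ${\cal K}$ avoids the line $v=0$.

Up to a constant, $E(\eta\|Q)=\Gamma_{\theta_Q}(u,v)-kv/2$. For large $k$, its maximum $r'$ on ${\cal K}\cap\{v>0\}$ is therefore smaller than its minimum $r''$ on ${\cal K}\cap\{v<0\}$. By Theorem \ref{thm:binary}, $G(r)\ge\rho r+\psi(\rho)$. Equality holds at $r'$ and $r''$ by \eqref{eq:Gs}, and hence on $[r',r'']$ by convexity. Finally,
\begin{align}
E(\eta\|P)+|r-E(\eta\|Q)|^+\ge\rho r+\psi(\rho),
\end{align}
with equality only if $\eta\in{\cal K}$ and $E(\eta\|Q)=r$. No such $\eta$ exists for $r'<r<r''$.
\end{IEEEproof}

\section{Connection to the Shannon Capacity}\label{sec:shannon}

In part 3) of Theorem \ref{thm:binary}, the optimal acceptance region is built from a code. We now show that the problem of finding such regions contains the zero-error coding problem.

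Consider a graph on $L\ge2$ vertices, and write $x\simeq y$ if $x$ and $y$ are equal or adjacent. For sequences, $\simeq$ is required in every position. Let $N$ be the number of ordered pairs with $x\simeq y$. Let $\iota_m$ be the independence number of the $m$-th strong power, with $\iota_0=1$. The Shannon capacity is $\Theta=\sup_m\iota_m^{1/m}$ \cite{Shannon}. For $0<\varepsilon<1$, put
\begin{align}
w_P(x,y)=\begin{cases}1&x=y\\ \varepsilon&\mbox{otherwise,}\end{cases}\qquad
w_Q(x,y)=\begin{cases}1&x\simeq y\\ \varepsilon&\mbox{otherwise.}\end{cases}
\end{align}
The hypotheses are $P=w_P/Z_P$ and $Q=w_Q/Z_Q$, where $Z_P,Z_Q$ are normalizing constants.

\begin{theorem}\label{thm:shannon}
For these hypotheses and every fixed $m\ge1$,
\begin{align}
\lim_{\varepsilon\downarrow0}\ \sup_{r\ge0}\big[r-2G(r)\big]&=\log\Theta+\log\frac N{L^2},\\
\lim_{\varepsilon\downarrow0}\ \sup_{r\ge0}\big[r-2\Gs^{(m)}(r)\big]&=\frac1m\log\iota_m+\log\frac N{L^2}.
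\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\Psi_m=e^{-\psi_m(1/2)}(Z_P/\sqrt{Z_Q})^m$. We claim that
\begin{align}\label{eq:sandwich}
\sqrt{\frac{\iota_m}{1+\varepsilon\iota_m}}\le\Psi_m\le\sum_{l=0}^m\binom ml(L^2\sqrt\varepsilon)^l\sqrt{\iota_{m-l}}\le\big(\sqrt\Theta+L^2\sqrt\varepsilon\big)^m .
\end{align}
Given this, as $\varepsilon\downarrow0$ we have $\Psi_m^2\to\iota_m$ for each $m$, and $\sup_m\Psi_m^{2/m}\to\Theta$. Since $Z_P\to L$ and $Z_Q\to N$, the theorem follows from \eqref{eq:conj} and \eqref{eq:block} at $\rho=1/2$.

For the lower bound in \eqref{eq:sandwich}, let $C$ be a maximum independent set of the $m$-th power. Then $w_P^m(C\times C)\ge\iota_m$ and $w_Q^m(C\times C)\le\iota_m+\varepsilon\iota_m^2$. Apply \eqref{eq:rect}.

For the upper bound, let $\eta\in{\cal N}_m$, and write the minimizer of $E(\eta\|Q^m)$ as $f^2g^2Q^m$ by (P1). Then $Q^m(f^2g^2)=1$ and $E(\eta\|Q^m)=2\san{E}[\log fg]$, where the expectation is the same for all couplings of $\eta$. The Gibbs variational inequality gives $E(\eta\|P^m)\ge\san{E}[\log fg]-\log P^m(fg)$. Hence $E(\eta\|P^m)-\frac12E(\eta\|Q^m)\ge-\log P^m(fg)$. After rescaling $f$, we obtain
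\begin{align}
\Psi_m\le\sup\{w_P^m(fg):f,g\ge0,\ w_Q^m(f^2g^2)=1\}.
\end{align}
Group the pairs $(x^m,y^m)$ by the set $I$ of positions where they differ, and by their restrictions $\mathbf a,\mathbf b$ to $I$. There are at most $\binom mlL^{2l}$ groups with $|I|=l$. For one group, let $h(\mathbf s)=f(\mathbf a,\mathbf s)g(\mathbf b,\mathbf s)$, where $\mathbf s$ ranges over sequences indexed by the complement of $I$. The group contributes $\varepsilon^l\sum h$ to $w_P^m(fg)$. Moreover,
\begin{align}
1\ge\varepsilon^l\sum_{\mathbf s\simeq\mathbf s'}f(\mathbf a,\mathbf s)^2g(\mathbf b,\mathbf s')^2
\ge\varepsilon^l\sum_{\mathbf s\simeq\mathbf s'}h(\mathbf s)h(\mathbf s')
\ge\varepsilon^l\frac{(\sum h)^2}{\iota_{m-l}} .
\end{align}
The second inequality is the arithmetic-geometric mean inequality applied to the terms $(\mathbf s,\mathbf s')$ and $(\mathbf s',\mathbf s)$. The third is the Motzkin-Straus theorem \cite{MS}: the minimum of $\sum_{\mathbf s\simeq\mathbf s'}h(\mathbf s)h(\mathbf s')$ over probability vectors is the reciprocal of the independence number. Each group thus contributes at most $\varepsilon^{l/2}\sqrt{\iota_{m-l}}$. Summing and using $\iota_{m-l}\le\Theta^{m-l}$ proves \eqref{eq:sandwich}.
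\end{IEEEproof}

This use of a quadratic form parallels the relation between the multi-letter expurgated bound and zero-error capacity found by Korn \cite{Korn}.

\begin{remark}
For the pentagon, $\iota_1=2$ and $\Theta=\sqrt5$ \cite{Lovasz}. For the pentagon with an isolated vertex added, $\Theta=1+\sqrt5$ \cite{Shannon,Lovasz}. No positive power of this number is an integer, so $\iota_m<\Theta^m$ for all $m$. Time-sharing does not increase $\sup_r[r-2\Gs^{(m)}(r)]$. Hence, for every $m$, there are positive hypotheses on six-letter alphabets for which types of blocks of length $m$ are suboptimal at some $r$, even with time-sharing.
\end{remark}

\section{Conclusion and Discussion}\label{sec:concl}

Below the Stein exponent, marginal types are optimal for all hypotheses with full support. Above it, we have shown that they remain optimal up to the slope $\rho_*$, and that for hypotheses with different marginals the analytic continuation of Watanabe's test attains the exponent there. At larger slopes it can be necessary to treat the positions unequally, either by time-sharing or by coding. For binary alphabets, we identified the pairs of odds ratios for which coding is never needed.

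Two questions remain open. For binary hypotheses with $0<\theta_Q<\theta_P$, our results determine $G$ only at slopes up to $\rho_*$ and, for uniform marginals, at $r\ge-2\log(1-q)$. We do not know the exponent in between. For larger alphabets, we do not know which pairs of correlation coordinates make time-sharing optimal for all marginals. Theorem \ref{thm:shannon} suggests that such a classification is a more realistic goal than a formula valid for all hypotheses.

\end{document}
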